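# Statistically Undetectable Sensor Deception Attacks on Fully Observed Supervisory Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor deception attack on a supervisor is usually called stealthy if the edited events form a nominal string. We determine when an attack can also escape every statistical test. The plant is a fully observed automaton with exponential delays and one free rate per transition. The supervisor enables no controllable event that it believes infeasible. The monitor knows the rates. The attacker knows both automata and may randomize and learn, but is not given the rates.

We prove that a damaging attack undetectable for all rates exists if and only if a critical state is reachable in a nonblocking attack structure, computable in polynomial time. The attacker must always remain able to resynchronize the supervisor with the plant, or to lead it to a state where nominal operation ends. If this criterion fails and every live final class of the closed loop contains a protected event, each damaging attack is detectable for almost all rates.

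We also bound repeated damage. If $g$ is nondecreasing and $\int^\infty g(t)^2t^{-3}dt=\infty$, then for each attack and almost all rates, a passive monitor almost surely catches the runs that fire at least $g(t)$ forbidden transitions by every large time $t$. This holds even if all sensors are compromised. The integral test is exact for a class of strongly connected, fully compromised systems.

*Keywords:* Discrete Event Systems; Supervisory Control; Cyber-Security; Deception Attacks; Intrusion Detection.

## 1 Introduction

The supervisory layer of a cyber-physical system decides which actions are allowed on the basis of reported events. An attacker that edits these reports can obtain permission for a harmful action. Meira-Góes, Kang, Kwong and Lafortune [1] showed how to synthesize such attacks for discrete event systems (DES). Their insertion-deletion attack structures contain all attacks that keep the reported string inside the nominal language.

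An operator sees more than membership in a language, since events arrive at particular times and with particular frequencies. An engineer who is shown a stealthy attack therefore needs to know whether some better monitor would expose it. We answer this question under the knowledge assumption of [1], in which the attacker has the automata of the plant and of the supervisor.

Logical detection is studied in [2], and supervisors that resist sensor attacks are synthesized in [3,4,5]. These works use no statistics. Probabilistic detection for DES was developed in [6] and by Fahim, Oliveira and Meira-Góes [7]. The latter verify a likelihood condition, over deterministic attack strategies, on the strings that immediately precede damage. Their goal is a warning before damage. Ours is to find what can be detected at any time, by any monitor, when the attacker randomizes and adapts.

For linear systems, generic undetectability has graph-theoretic characterizations [8], and watermarking exposes attacks through a secret random input [9]. Khojasteh et al. [10] consider a defender that knows the plant parameters and an attacker that must learn them; see also [11]. We borrow this information pattern. In [10], a learning phase is followed by the simulation of a fitted model. Here the attacker may interleave learning, replay and simulation in any way, and no control decision is modified.

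Our starting observation is that a convincing forged record is also an estimator of the rates, and it cannot be more accurate than the attacker's true data permit. This is the classical obstruction to superefficiency [12]. Axelrod et al. [13] use it to limit the amplification of a sample. They also hide synthetic samples among real ones, an idea that we use in Section 7. To apply the obstruction in a feedback loop, we combine it with two conservation laws:

- protected events can be neither created nor removed;
- a permission spent on a forbidden transition gives no information about the transition for which it was issued.

We obtain three results for the fully observed model of Section 2. Theorem 1 gives a monitor that generically forces an unnoticed attacker to resynchronize the supervisor with the plant, provided that the final class reached contains a protected event. Theorem 2 characterizes the existence of undetectable attacks by a finite graph in which no rates appear. Theorem 3 gives an integral test for repeated damage, with its threshold near $t/\sqrt{\log t}$.

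Sections 2 and 3 present the model and the problem. Section 4 defines the attack structure, and Section 5 constructs the monitor. Section 6 solves the synthesis problem. Section 7 treats repeated attacks and gives a weaker result for partial observation. Section 8 concludes. Proofs are in the Appendix.

## 2 Timed supervisory control model

The plant is a finite automaton $G=(X,\Sigma,\delta,x_0)$ with active event sets $\Gamma_G(x)$. Events are controllable ($\Sigma_c$) or uncontrollable ($\Sigma_{uc}$). All events are observable, except in Section 7.2.

The supervisor is a finite automaton $R$ that never disables an uncontrollable event. Let $H=(Q,\Sigma,\mu,q_0)$ be the accessible part of $R\|G$. The plant component $\xi(q)$ of $q\in Q$ is the *believed state*. The control decision at $q$ is
$$\gamma(q)=\Gamma_H(q)\cup\Sigma_{uc}.$$
Thus, as in [1], no controllable event is enabled unnecessarily. A string outside $\mathcal L(H)$ leads to an absorbing state *dead*, with decision $\Sigma_{uc}$. The states in $\xi(Q)$ are *nominal*. The critical set $X_{crit}\subseteq X$ contains no nominal state.

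Let $\mathcal T=\{(x,e):e\in\Gamma_G(x)\}$ be the set of transitions. For $C\subseteq Q$, put
$$\mathcal T_C=\{(\xi(q),e):q\in C,\ e\in\Gamma_H(q)\}.$$
A *final class* is a strongly connected component of $H$ that cannot be left. It is *live* if it has a transition. Otherwise it consists of one *terminal* state.

Each transition $\tau$ has a rate $\theta_\tau>0$. Write $x_t$ and $q_t$ for the right-continuous states of the plant and the supervisor. The transition $\tau=(x,e)$ is *exposed* when $x_t=x$ and $e\in\gamma(q_t)$, and it fires at rate $\theta_\tau$ while exposed. "Almost every $\theta$" refers to Lebesgue measure on $(0,\infty)^{\mathcal T}$.

**Example 1.** Let $G$ have the transitions
$$0\xrightarrow{a}1\xrightarrow{b}2\xrightarrow{c}0,\qquad 1\xrightarrow{c}0',\qquad 0'\xrightarrow{a}1'\xrightarrow{b}2'\xrightarrow{c}0'.$$
The initial state is $0$, the primed states are critical, and $\Sigma_c=\{c\}$. The supervisor enables $c$ only at state $2$, so $H$ is the unprimed cycle. A premature $c$ damages the machine, which then continues to produce normal-looking strings.

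## 3 The undetectable attack problem

### 3.1 Attack model

Let $\Sigma_a\subseteq\Sigma$ be the compromised events. All other events are *protected*. The *record* is the sequence of events delivered to the supervisor, together with their arrival times.

**Definition 1.** An *attack* $A$ is a measurable rule, not depending on $\theta$, that determines the record up to each time $t$ from a random seed and the true timed history up to $t$. It delivers finitely many events in bounded time. A protected event is delivered exactly when it fires.

Compromised events may be deleted, and may be inserted at any time. Several may be delivered at the same instant. This covers the bounded, unbounded and interruptible attackers of [1]. Memory and computation are unrestricted.

### 3.2 Behavior under attack

Let $P^A_\theta$ be the law of the attacked system. Let $\mathcal F_t$ be generated by the seed and the true history up to $t$. Let $N_\tau(t)$ count the firings of $\tau$, and let $s_\tau(t)$ be its total exposure time.

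The likelihood formula for counting processes [14] gives, relative to unit rates,
$$\frac{dP^A_\theta}{dP^A_{\mathbf 1}}\bigg|_{\mathcal F_t}=\prod_{\tau\in\mathcal T}\theta_\tau^{N_\tau(t)}\exp\big(-(\theta_\tau-1)s_\tau(t)\big).\tag{1}$$
In particular, whether an event in $\mathcal F_t$ has positive probability does not depend on $\theta$.

The times $t=2^j$, $j\ge0$, are *checkpoints*. The martingale $N_\tau-\theta_\tau s_\tau$ has variance at most $\theta_\tau t$. Chebyshev's inequality and the Borel–Cantelli lemma give, almost surely along the checkpoints,
$$N_\tau(t)=\theta_\tau s_\tau(t)+O(t^{2/3}).\tag{2}$$
The same holds if firings and exposure are counted only while the believed state has a specified value. Constants in pathwise estimates may depend on $\theta$ and on the run.

The record has its own versions of these quantities. For $\tau=(x,e)\in\mathcal T_Q$, let $\hat N_\tau(t)$ count the deliveries of $e$ at believed state $x$. Let $\hat s_\tau(t)$ be the time during which $x$ is believed and $e$ is enabled. We abbreviate
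$$n_\tau=N_\tau+1,\quad b_\tau=s_\tau+1,\quad \hat n_\tau=\hat N_\tau+1,\quad \hat b_\tau=\hat s_\tau+1.$$

### 3.3 Objectives and problem statement

Let $\nu^A_\theta$ be the law of the infinite record, and let $\nu_\theta$ be its law without attack. A *monitor* is a stopping time of the record, possibly depending on $\theta$, at which an alarm is raised. Its *level* is the probability that it ever raises an alarm without attack.

**Definition 2.** An attack is *damaging* if the plant reaches $X_{crit}$ with positive probability. It is *undetectable at $\theta$* if $\nu^A_\theta$ is absolutely continuous with respect to $\nu_\theta$.

Equivalently, the detection probability tends to zero with the level, uniformly over monitors. One direction is the usual $\varepsilon$–$\delta$ form of absolute continuity. For the other, a $\nu_\theta$-null set can be covered by countably many finite-horizon events of arbitrarily small total probability, and such a cover defines a monitor. An undetectable attack is almost surely stealthy in the logical sense.

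**Problem 1.** Given $G$, $R$, $\Sigma_a$ and $X_{crit}$, decide whether some damaging attack is undetectable at every $\theta$. If so, synthesize one.

A statement holds *generically* for an attack $A$ if, for almost every $\theta$, it holds $P^A_\theta$-almost surely.

*Remark.* Exceptional rates cannot be avoided. If $\Sigma_a=\Sigma$, an attack that simulates $H$ with a fixed vector $\theta^*$ is undetectable at $\theta^*$. However, only countably many attacks have a finite description. For almost every $\theta$, our generic conclusions therefore hold for all of them simultaneously. This includes programs that contain the true rates to any finite precision and continue learning online.

## 4 Recoverable Insertion-Deletion Attack Structure

### 4.1 Definition

We form a graph on the pairs $z=(x,q)\in X\times Q$, with initial pair $z_0=(x_0,q_0)$. It has two kinds of edges, each present only when $\mu(q,v)$ is defined in $H$.

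- A *response* to $e\in\Gamma_G(x)\cap\gamma(q)$ leads to $(\delta(x,e),\mu(q,v))$. Here $v=e$ if $e$ is protected, and $v\in\Sigma_a\cup\{\epsilon\}$ otherwise.
- An *insertion* of $v\in\Sigma_a$ leads to $(x,\mu(q,v))$.

A pair is *synchronized* if $x=\xi(q)$. It is an *exit* if it is synchronized or $q$ is terminal.

**Definition 3.** A set $W\subseteq X\times Q$ is *recoverable* if:

- (R1) at every $(x,q)\in W$, each $e\in\Gamma_G(x)\cap\gamma(q)$ has a response that stays in $W$;
- (R2) from every pair of $W$, an exit can be reached within $W$.

Unions of recoverable sets are recoverable, and the synchronized pairs form a recoverable set. Hence there is a largest one, and it contains $z_0$. Its part reachable from $z_0$ is the *Recoverable Insertion-Deletion Attack structure* (RIDA).

Condition (R1) corresponds to the controllability and race-free conditions for interruptible attacks in [1]. We add the nonblocking condition (R2), allow one event to replace another, and continue past critical states.

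### 4.2 Pruning

The construction is the usual nonblocking fixed point.

**Algorithm 1.**

1. Set $W=X\times Q$.
2. Remove every pair that violates (R1), and then every pair that violates (R2).
3. Repeat Step 2 until $W$ is unchanged. Return the part reachable from $z_0$.

No pair of a recoverable set is ever removed, and the final set is recoverable. Each round takes $O(|X||Q||\Sigma|^2)$ time, so the total is $O(|X|^2|Q|^2|\Sigma|^2)$.

**Example 2.** In Example 1, let $b\in\Sigma_a$. Inserting $b$ at $(1,1)$ leads to $(1,2)$. If $b$ now fires, the attacker deletes it. If $c$ fires, the pair becomes $(0',0)$, and the attacker forwards all later events. This interruptible attack is logically stealthy. Yet no exit is reachable from $(0',0)$, and the RIDA contains no critical state.

Now add an uncontrollable, compromised repair $0'\xrightarrow{r}0$. Deleting $r$ leads from $(0',0)$ to $(0,0)$. The pairs $(1,2),(0',0),(1',1),(2',2)$ then belong to the RIDA.

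## 5 A Monitor that Tests the Accuracy of the Record

### 5.1 The statistic

A *test* consists of a nonempty set $\mathcal K$ of transitions and positive weights $u_\tau$. Each live final class $C$ has the following tests.

- (T1) For each $\tau\in\mathcal T_C$: $\mathcal K=\{\tau\}$ and $u_\tau=1$.
- (T2) For each protected event $e$ occurring in $C$: $\mathcal K$ consists of the transitions in $\mathcal T_C$ labeled $e$, and $u_\tau=\hat n_\tau$.
- (T3) If $C$ has controllable events: $\mathcal K$ consists of the controllable transitions in $\mathcal T_C$, and $u_\tau=\hat b_\tau$.

Let $\ell(y)=y-1-\log y\ge0$. For a test, evaluate at $t=2^j$
$$p_\tau=\frac{u_\tau}{2\sum_{\sigma\in\mathcal K}u_\sigma},\qquad k_\tau=\frac{p_\tau\hat n_\tau}{1-p_\tau},$$
$$\Phi_j=\prod_{\tau\in\mathcal K}\frac{\exp\big(-k_\tau\,\ell(\theta_\tau\hat b_\tau/\hat n_\tau)\big)}{\sqrt{1-p_\tau}},\qquad \Psi_j=\sum_{\tau\in\mathcal K}p_\tau\log\frac{n_\tau}{\hat n_\tau}.\tag{3}$$
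Since $\sum p_\tau=1/2$, we have $0\le\Phi_j\le\sqrt2$.

The monitor can compute $\Phi_j$, which measures how accurately the record estimates the rates. It cannot compute $\Psi_j$, which compares true and reported numbers of firings. The next lemma links them.

For the analysis, draw the rates independently from the unit exponential law and then run the attack. Write $\mathbb P$ and $\mathbb E$ for the joint law and expectation. By Fubini's theorem, a statement holds generically exactly when it holds $\mathbb P$-almost surely. Put $\bar\Phi_j=\mathbb E[\Phi_j\mid\mathcal F_{2^j}]$.

**Lemma 1.** *For every attack and test, $\bar\Phi_j\le\exp(\Psi_j/2)$. Without attack, $0\le1-\bar\Phi_j\le\sum_{\tau\in\mathcal K}1/(12n_\tau)$.*

We must next pass from conditional means to a single run. Fix numbers $w_j\in(0,1]$ such that $V_J=\sum_{j\le J}w_j^2\to\infty$. Choose $J_1<J_2<\cdots$ with $V_{J_m}\ge m^4$.

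**Lemma 2.** *For every attack and test, the following holds generically. If the ratios $k_\tau(2^j)/2^j$, $\tau\in\mathcal K$, are bounded away from zero and infinity, then for all large $m$,*
$$\Big|\sum_{j\le J_m}w_j(\Phi_j-\bar\Phi_j)\Big|\le V_{J_m}^{3/4}.$$

### 5.2 Construction and properties

The *score* $\Lambda$ of a record is infinite if the record leaves $\mathcal L(H)$ or contains simultaneous events. Otherwise, it is the supremum of the following quantities:

1. the time spent outside the final classes;
2. $t^{-2/3}|\hat N_\tau(t)-\theta_\tau\hat s_\tau(t)|$, for checkpoints $t$ and $\tau\in\mathcal T_Q$;
3. $t^{-2/3}|T_q(t)-\pi_qt|$, for checkpoints at which $q_t$ lies in a final class $C$, and for $q\in C$. Here $T_q$ is the time spent in $q$, and $\pi$ is the nominal stationary law on $C$;
4. $V_{J_m}^{-3/4}\sum_{j\le J_m}w_j(1-\Phi_j)$, for each $m$ and each test of the live final class, if any, occupied at time $2^{J_m}$.

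**Lemma 3.**

*(a) For almost every $\theta$, $\nu_\theta(\Lambda<\infty)=1$.*

*(b) For every attack, the following holds generically. If $\Lambda<\infty$, the record enters a final class $C$. For each test of $C$ and each $c>0$,*
$$\Psi_j>-cw_j+2^{-j/4}\quad\text{for infinitely many }j.\tag{4}$$

Given $\alpha>0$, let $L$ be the least nonnegative integer with $\nu_\theta(\Lambda>L)\le\alpha$. Our monitor raises an alarm when the running score exceeds $L$. It is defined for almost every $\theta$, has level at most $\alpha$, and does not depend on the attack.

For these $\theta$, the event $\{\Lambda<\infty\}$ contains every run without an alarm. It also has probability one under any attack that is undetectable at $\theta$.

**Theorem 1.** *Take $w_j=1$. For each live final class $C$, there is a nonempty open set $\Theta_C$ of rates such that the following holds generically for every attack. If $\Lambda<\infty$ and the record enters $C$, then:*

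*(i) the plant visits $\xi(C)$ at arbitrarily late times;*

*(ii) if $C$ contains a protected event, or if $\theta\in\Theta_C$, the pair $(x_t,q_t)$ is synchronized at arbitrarily late times.*

In particular, suppose that $H$ has no terminal state and that no nominal state is reachable from $X_{crit}$. Then damage is generically followed by an alarm, even when every sensor is compromised. This applies to Example 1, however long the attacker watches before acting.

## 6 Synthesis of Undetectable Attacks

**Theorem 2.** *The following are equivalent.*

*(a) The RIDA contains a pair $(x,q)$ with $x\in X_{crit}$.*

*(b) Some damaging attack is undetectable at every $\theta$.*

*(c) Some damaging attack is undetectable at almost every $\theta$.*

*If every live final class contains a protected event, they are also equivalent to:*

*(d) Some damaging attack is undetectable on a non-null set of rates.*

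Algorithm 1 therefore decides Problem 1 in polynomial time. When (a) holds, the following finite-state attack is a solution.

**Algorithm 2.**

1. When an event fires, choose uniformly among its responses in the RIDA.
2. Perform each available insertion of the RIDA at rate one.
3. While at an exit, *retire* at rate one. After retiring, forward all events if the pair was synchronized, and delete all events otherwise.

Thus learning, unbounded memory and instantaneous bursts of insertions do not enlarge the class of systems for which Problem 1 is solvable. In Example 2, an undetectable attack appears only once the compromised repair is added.

*Remark.* If the attacker cannot insert at the instant of a firing, keep only the responses with $v\in\{e,\epsilon\}$. Theorem 2 holds for this attacker with the same proof.

## 7 Further Attack Scenarios

### 7.1 Repeated attacks

A *breach* is a firing of a controllable transition outside $\mathcal T_Q$. Let $B(t)$ count the breaches up to time $t$. An *accident* is an excursion from the nominal states that reaches $X_{crit}$. The plant can leave the nominal states only through a breach, so there are at most $B(t)$ accidents by time $t$.

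**Theorem 3.** *Let $g:[1,\infty)\to(0,\infty)$ be nondecreasing, and put*
$$I(g)=\int_1^\infty\frac{g(t)^2}{t^3}\,dt.$$

*(a) Suppose $I(g)=\infty$, and take $w_j=\min\{1,g(2^j)/2^j\}$. For every $\Sigma_a$ and every attack, generically,*
$$\Lambda<\infty\quad\Longrightarrow\quad\liminf_{t\to\infty}B(t)/g(t)=0.$$

*(b) Suppose $I(g)<\infty$. Assume that $\Sigma_a=\Sigma$, that $X_{crit}\neq\emptyset$, that $G$ and $H$ are strongly connected, and that each controllable event occurs in $H$. Then one attack is undetectable at every $\theta$, and its number of accidents by time $t$, divided by $g(t)$, tends to infinity almost surely.*

So sustaining $t/\sqrt{\log t}$ breaches generically leads to an alarm. For the systems in (b), an undetectable attack sustains $t/(\log t)^{1/2+\varepsilon}$ accidents, for any fixed $\varepsilon>0$. The repaired plant of Example 2, with all events compromised, is such a system.

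### 7.2 Unobservable events

We do not have an analogue of Theorem 2 under partial observation. The conclusion about irreversible damage does extend.

**Proposition 1.** *Let $R$ be a finite supervisor under partial observation, so that the record contains only observable events. Assume that the accessible part of $R\|G$ is strongly connected and contains an observable event. Let $\varphi(\theta)$ be the nominal long-run number of observable events per unit time. For every attack, the following holds generically: if the number of deliveries divided by $t$ tends to $\varphi(\theta)$, the plant visits nominal states at arbitrarily late times.*

## 8 Conclusion

For fully observed plants with exponential delays, statistical undetectability has a logical description. It adds a nonblocking requirement to the race-free attack structure: the attacker must be able to undo its deception, or to end it at a terminal state. Even then, the frequency of damage obeys an integral test. The monitor behind these results leaves the supervisor unchanged.

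The guarantees have limits. Detection is eventual and may follow the damage. The monitor needs the exact rates. Models that constrain different transitions to share a rate lie in a null set, so the generic statements do not cover them. Partial observation and the optimal damage rate with protected events remain open. We also do not know whether (d) implies (a) in Theorem 2 without its extra hypothesis.

## Appendix A. Proofs

### Proof of Lemma 1

By (1), conditionally on $\mathcal F_t$, the rates are independent, and $\theta_\tau$ has the gamma law with shape $n_\tau$ and rate $b_\tau$.

Let $Z$ be gamma with shape $n$ and rate $b$. For $k,v>0$, with $\Gamma$ denoting Euler's function,
$$E\exp(-k\ell(vZ))=\frac{\mathrm e^kv^kb^n\,\Gamma(n+k)}{\Gamma(n)(b+kv)^{n+k}}.$$
Differentiation shows that this is largest at $v=b/n$. Binet's formula states that $\Gamma(y)=\sqrt{2\pi}\,y^{y-1/2}\mathrm e^{-y+\beta(y)}$, where $\beta$ is decreasing and $0<\beta(y)\le1/(12y)$. Hence
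$$E\exp(-k\ell(vZ))\le\sqrt{\frac n{n+k}}\;\mathrm e^{\beta(n+k)-\beta(n)}\le\sqrt{\frac n{n+k}},\tag{5}$$
with equality in the first step when $v=b/n$.

All quantities in (3) except $\theta$ are $\mathcal F_{2^j}$-measurable. Therefore
$$\bar\Phi_j\le\prod_{\tau\in\mathcal K}\Big(1-p_\tau+p_\tau\frac{\hat n_\tau}{n_\tau}\Big)^{-1/2}\le\exp(\Psi_j/2),$$
where we used $1-p+py\ge y^p$.

Without attack, true and reported quantities coincide. Then $\bar\Phi_j=\prod_\tau\exp(\beta(n_\tau+k_\tau)-\beta(n_\tau))$, which gives the second claim. ∎

### Proof of Lemma 2

Fix an integer $K$. Let $\chi_j$ indicate that $2^j/K\le k_\tau(2^j)\le K2^j$ for all $\tau\in\mathcal K$, and put $Y_j=\chi_j(\Phi_j-\bar\Phi_j)$. In this proof, $c$ denotes constants depending only on $K$ and $|\mathcal K|$. For $i<j$,
$$\mathbb E[Y_iY_j]=\mathbb E\big[\chi_i\chi_j\operatorname{Cov}(\Phi_i,\Phi_j\mid\mathcal F_{2^j})\big].$$
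Work on $\{\chi_i=\chi_j=1\}$, and let $n_*=\min_{\tau\in\mathcal K}n_\tau(2^j)$. The attacker influences $n_*$, but it will cancel from the bound.

Apply (5) to a transition attaining this minimum, and bound the other exponentials in $\Phi_j$ by one. This gives
$$\operatorname{Var}(\Phi_j\mid\mathcal F_{2^j})\le\sqrt2\,\bar\Phi_j\le c\,(n_*/2^j)^{1/2}.\tag{6}$$

For $\Phi_i$ we use smoothness. From $\ell(y)\ge(y-1)^2/(2\max\{1,y\})$ we get $|y-1|\le\sqrt{2\ell(y)}+2\ell(y)$. Consequently,
$$\Big|\frac{d}{d\log y}\mathrm e^{-k\ell(y)}\Big|=k|y-1|\mathrm e^{-k\ell(y)}\le\sqrt k+1.$$
For a fixed record, $\Phi_i$ is thus $c2^{i/2}$-Lipschitz in each $\log\theta_\tau$. The logarithm of a gamma variable of shape $n\ge1$ has variance $\sum_{l\ge0}(n+l)^{-2}\le2/n$. Hence $\operatorname{Var}(\Phi_i\mid\mathcal F_{2^j})\le c2^i/n_*$. This variance is also at most $2$, so
$$\operatorname{Var}(\Phi_i\mid\mathcal F_{2^j})\le c\,(2^i/n_*)^{1/2}.\tag{7}$$

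By (6), (7) and Cauchy–Schwarz, $|\mathbb E[Y_iY_j]|\le c2^{-|j-i|/4}$. The case $i=j$ follows from boundedness. Summing gives
$$\mathbb E\Big(\sum_{j\le J}w_jY_j\Big)^2\le cV_J.$$
At $J=J_m$, the sum exceeds $V_{J_m}^{3/4}$ in absolute value with probability at most $c/m^2$. Apply Borel–Cantelli for every integer $K$. On a run satisfying the hypothesis, some $K$ makes all $\chi_j$ equal to one. ∎

### Proof of Lemma 3

Suppose that the record enters a live final class $C$ and that items 1–3 of the score are bounded. For $\tau\in\mathcal T_C$, both $\hat b_\tau/t$ and $\hat n_\tau/t$ then have positive finite limits along the checkpoints. In each test of $C$, the $p_\tau$ are therefore bounded away from zero, and Lemma 2 applies. For later use, (2) and item 2 also give
$$\frac{n_\tau}{\hat n_\tau}=\frac{b_\tau}{\hat b_\tau}+O(t^{-1/3}),\qquad\tau\in\mathcal T_C.\tag{8}$$

(a) Without attack, the record is the path of a finite continuous-time Markov chain. It stays in $\mathcal L(H)$, has no simultaneous events, and enters a final class almost surely. Item 2 is bounded by (2). Item 3 is bounded by the law of the iterated logarithm for finite chains. By Lemma 1, $\sum_j(1-\bar\Phi_j)<\infty$ for each test of the class entered. Lemma 2 then bounds item 4.

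(b) Item 1 forces entry into a final class. For each of its tests, item 4 and Lemma 2 give, for large $m$,
$$\sum_{j\le J_m}w_j(1-\bar\Phi_j)\le(\Lambda+1)V_{J_m}^{3/4}.\tag{9}$$
Suppose that (4) fails for some $c>0$, and put $c'=1-\mathrm e^{-c/2}$. By Lemma 1 and convexity, for large $j$,
$$\bar\Phi_j\le(1-c'w_j)(1+2^{-j/4})\le1-c'w_j+2^{-j/4}.$$
The left side of (9) is then at least $c'V_{J_m}-O(1)$, a contradiction. ∎

### Proof of Theorem 1

Consider a run with $\Lambda<\infty$ that enters $C$ and satisfies (2) and Lemma 3(b). We may assume that the coordinates of $\theta$ are distinct. Since $w_j=1$, (4) gives $\limsup_j\Psi_j\ge0$ for each test of $C$.

*Part (i).* Fix $\tau=(x,e)\in\mathcal T_C$. Let $\pi(\tau)>0$ be the stationary probability that $x$ is believed and $e$ is enabled. Test (T1) and (8) give
$$\limsup_{t\to\infty}s_\tau(t)/t\ge\pi(\tau).\tag{10}$$
So the plant visits $x$ at arbitrarily late times.

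*Part (ii), for $\theta\in\Theta_C$.* For the same $\tau$, define
$$\Theta_C=\Big\{\theta:\ \pi(\tau)>\sum_{q\in C:\ \xi(q)\ne x}\pi_q\Big\}.$$
This set is open because $\pi$ is continuous in $\theta$. To see that it is nonempty, multiply all rates at plant states other than $x$ by a large common factor. The jump chain on $C$ is unchanged, while the holding times at states with $\xi(q)\ne x$ tend to zero.

The time during which $x_t=x=\xi(q_t)$ is at least $s_\tau(t)$ minus the time during which $\xi(q_t)\ne x$. For $\theta\in\Theta_C$, this is unbounded by (10) and item 3 of the score.

*Part (ii), for a protected event $e$ of $C$.* Use test (T2), and write $r_\tau=n_\tau/\hat n_\tau$. Firings and deliveries of $e$ coincide, and only finitely many precede the entry into $C$. Hence $\sum_{\mathcal K}(n_\tau-\hat n_\tau)\le O(1)$. Since $\log r=r-1-\ell(r)$,
$$\Psi_j\le O(2^{-j})-\sum_{\tau\in\mathcal K}p_\tau\ell(r_\tau).$$
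Along a subsequence of checkpoints, therefore, $r_\tau\to1$ for all $\tau\in\mathcal K$.

Consider the fraction of time during which the true state is $x$, the believed state is $y$, and $e\in\gamma(q_t)$. Pass to a further subsequence along which these fractions converge to numbers $m_{xy}$. Write $m_{x\cdot}$ and $m_{\cdot y}$ for the row and column sums.

Let $Y=\{y:(y,e)\in\mathcal T_C\}$. Put $f(x)=\theta_{(x,e)}$, with $f(x)=0$ if $e$ is infeasible at $x$, and put $\hat f=f\mathbf 1_Y$. By (8),
$$m_{y\cdot}=m_{\cdot y}>0\qquad(y\in Y).\tag{11}$$
We can count the occurrences of $e$ at believed state $y$ either as firings or as deliveries, because no two deliveries are simultaneous. The restricted form of (2) and item 2 of the score give
$$\sum_xm_{xy}f(x)=m_{\cdot y}\hat f(y)\qquad(y\in X).\tag{12}$$
For $y\notin Y$, this holds because there are only finitely many such occurrences.

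Summing (12) over $y$ and using (11) shows that $m_{x\cdot}f(x)=0$ for $x\notin Y$. Set $S=\sum_ym_{\cdot y}\hat f(y)^2$. Then (11) gives $\sum_xm_{x\cdot}f(x)^2=S$, and (12) gives $\sum_{x,y}m_{xy}f(x)\hat f(y)=S$. Thus
$$\sum_{x,y}m_{xy}\big(f(x)-\hat f(y)\big)^2=S-2S+S=0.$$
For $y\in Y$, the rates being distinct forces $m_{xy}=0$ whenever $x\neq y$. Hence $m_{yy}=m_{\cdot y}>0$, and the total synchronized time is infinite. ∎

### Proof of Theorem 2

*(a) implies (b).* Algorithm 2 is well defined by (R1). If $q$ is terminal, deletion is the only possible response. So (R1) also guarantees that no protected event fires after retirement at such a pair.

The attacked system is a finite Markov chain. It follows any finite path of the RIDA from $z_0$ with positive probability, so the attack is damaging. By (R2), it retires almost surely.

Fix $\theta$ and an integer $n$. The string delivered on $[0,n]$ lies in $\mathcal L(H)$. Its arrival times are distinct jump times of a finite chain, so they have a Lebesgue density. The nominal density is positive for every string of $\mathcal L(H)$ and all strictly increasing arrival times. Hence $\nu^A_\theta\ll\nu_\theta$ on $[0,n]$.

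Let $E$ be a $\nu_\theta$-null set. Let $h$ be the probability of $E$ when a record on $[0,n]$ is continued nominally. Then $h=0$ almost surely under $\nu_\theta$, and hence under $\nu^A_\theta$. After retirement, the record does continue nominally. Therefore the probability of $E$ together with retirement by time $n$ is zero. Letting $n\to\infty$ gives $\nu^A_\theta(E)=0$.

*(b) implies (c) and (d)* immediately.

*(c), or (d) with its hypothesis, implies (a).* Let $A$ be the given attack, and let $\Theta$ be the set of rates at which it is undetectable. Let $W$ consist of the pairs that are occupied with positive probability at some rational time. By (1), $W$ does not depend on $\theta$.

For $\theta\in\Theta$, the record almost surely stays in $\mathcal L(H)$, has no simultaneous events and no event at time zero, and enters a final class. So $(x_t,q_t)$ starts at $z_0$ and follows edges of the graph within $W$. Since $A$ is damaging, a critical pair is reachable within $W$. It remains to prove that $W$ is recoverable.

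Let $z=(x,q)\in W$. By right-continuity, the expected time spent at $z$ is positive. Each $e\in\Gamma_G(x)\cap\gamma(q)$ therefore fires from $z$ with positive probability. The attacker's response leads to a pair of $W$, which proves (R1).

For (R2), choose times $t\le t'$ and a final class $C$ such that
$$E=\{(x_t,q_t)=z,\ q_{t'}\in C\}$$
has positive probability. By (1), this is so for every $\theta$. If $C$ is a terminal state, the runs in $E$ reach an exit.

If $C$ is live, choose $\theta\in\Theta$ outside the exceptional sets of Lemma 3(a) and Theorem 1. If $C$ has no protected event, we are in case (c), and we may also require $\theta\in\Theta_C$. Undetectability gives $\Lambda<\infty$ almost surely. By Theorem 1(ii), almost every run in $E$ later reaches a synchronized pair. This proves (R2). ∎

### Proof of Theorem 3

Since $g$ is nondecreasing, $I(g)$ and $\sum_j(g(2^j)/2^j)^2$ converge or diverge together.

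**Part (a).** We have $\sum w_j^2=\infty$ and $g(t)\to\infty$. Consider a run with $\Lambda<\infty$ that satisfies (2) and Lemma 3(b), and let $C$ be its final class. If $C$ has no controllable event, then $B$ is bounded and we are done.

Otherwise use test (T3). Once the record is in $C$, each enabled controllable event $e$ contributes to the reported exposure of exactly one transition in $\mathcal K$, namely $(\xi(q_t),e)$. It contributes to the true exposure of at most one transition. Hence
$$\sum_{\tau\text{ controllable},\ \tau\notin\mathcal K}s_\tau\le\sum_{\tau\in\mathcal K}(\hat s_\tau-s_\tau)+O(1).$$
Every breach is a firing of a transition in the sum on the left. By (2), that sum is at least $B(t)/\max_\tau\theta_\tau-O(t^{2/3})$. Using $\log r\le r-1$ and (8), we obtain, at $t=2^j$ and for some $c>0$,
$$\Psi_j\le\frac{\sum_{\mathcal K}(s_\tau-\hat s_\tau)}{2\sum_{\mathcal K}\hat b_\tau}+O(t^{-1/3})\le-c\,\frac{B(t)}t+O(t^{-1/3}).$$
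If $\liminf B/g>0$, then $\Psi_j\le-c'w_j+2^{-j/4}$ for some $c'>0$ and all large $j$. This contradicts (4).

**Part (b).** Choose $\varepsilon_j\in(0,1]$ such that
$$\sum_j\varepsilon_j^2<\infty,\qquad\varepsilon_j2^j/g(2^{j+2})\to\infty.$$
Call $[2^j,2^{j+1})$ *epoch $j$*. At its start, the attacker computes the estimates $\eta^j_\tau=n_\tau/b_\tau$ for $\tau\in\mathcal T_Q$. It forwards all events until time 1, and then alternates between two modes, starting idle.

- When *idle*, it forwards all events and becomes active at rate $\varepsilon_j$.
- When *active*, it deletes all true events and inserts each $e\in\Gamma_H(q_t)$ at rate $\eta^j_{(\xi(q_t),e)}$. While the pair is synchronized, it becomes idle at rate one.

The pair is always synchronized in the idle mode. In the active mode, every pair can reach every other. Indeed, insertions can lead the supervisor to a state that enables any desired event, and $G$ is strongly connected.

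Fix $\theta$. Below, the *history* consists of past firings, deliveries and modes. Vector norms are Euclidean norms over $\mathcal T_Q$.

*Step 1: accidents and estimation error.* Each $\eta^j_\tau$ almost surely has a positive finite limit. If $s_\tau(\infty)=\infty$, the limit is $\theta_\tau$ by the strong law. Otherwise $N_\tau(\infty)$ is finite as well. Hence almost every run has an integer $K$ such that all $\eta^j_\tau$ and all rates lie in $[1/K,K]$.

Under this bound, consider a unit interval of epoch $j$, conditionally on the history. For each $\tau\in\mathcal T_Q$, with probability at least $c_K>0$, the system becomes idle, exposes $\tau$, and stays there for time $1/2$. With probability at least $c_K\varepsilon_j$, it becomes idle, becomes active, and reaches $X_{crit}$. Both bounds follow by prescribing a path of bounded length in a finite chain with bounded total rates.

Lévy's extension of the Borel–Cantelli lemma [15] says that the count of adapted events is asymptotic to the sum of their conditional probabilities, whenever that sum diverges. It follows that $\liminf s_\tau(t)/t>0$. It also follows that, for large $j$, at least $c_K\varepsilon_j2^j/2$ accidents occur by time $2^{j+1}$. The choice of $\varepsilon_j$ gives the required growth.

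Put $d_j=\|\eta^j-\theta\|^2(1+\varepsilon_j^22^j)$. We have
$$\eta^j_\tau-\theta_\tau=\frac{N_\tau-\theta_\tau s_\tau+1-\theta_\tau}{b_\tau}.$$
The numerator has second moment $O(2^j)$, and the denominator is eventually at least a positive random multiple of $2^j$. Since $\sum_j2^{-j}(1+\varepsilon_j^22^j)<\infty$, Tonelli's theorem yields
$$\sum_jd_j<\infty\quad\text{almost surely}.\tag{13}$$

*Step 2: the cost of one epoch.* Condition on the history at time $T=2^j$. Assume that the coordinates of $\eta=\eta^j$ and $\theta$ lie in $[1/K,K]$. Define the hidden variable $M_t$ to be "idle" in the idle mode and $x_t$ in the active mode.

As a reference process, replace $\eta$ by $\theta$ during this epoch. Deliveries then have nominal rates in both modes, so the reference record is nominal. Let $Z$ be the likelihood ratio of the actual process against the reference process. Each active delivery of a transition $\tau$ contributes a factor $\eta_\tau/\theta_\tau$ to $Z$. Its remaining factor is
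$$\exp\Big(-\int_{\text{active}}\ \sum_{\tau\in\mathcal T_{\{q_t\}}}(\eta_\tau-\theta_\tau)\,dt\Big).$$
The density of the actual epoch record is $\rho=E[Z\mid\text{record}]$, with expectation taken under the reference law.

Take two copies $M^1,M^2$ that are conditionally independent given the reference record. Then $E\rho^2=E[Z^1Z^2]$. Let $\tilde E$ refer to the chain $(q_t,M^1_t,M^2_t)$ in which $\tau$ is delivered at rate $\theta_\tau(\eta_\tau/\theta_\tau)^a$ when $a$ copies are active. All other rates are unchanged. Let $U$ be the time in the epoch during which both copies are active. The identity
$$\frac{\eta_\tau^2}{\theta_\tau}-\theta_\tau-2(\eta_\tau-\theta_\tau)=\frac{(\eta_\tau-\theta_\tau)^2}{\theta_\tau}$$
and a change of measure give
$$E\rho^2\le\tilde E\exp\big(K\|\eta-\theta\|^2U\big).\tag{14}$$

The delivery rates of this chain lie in $[K^{-3},K^3]$. From any state, the remaining active period of either copy therefore has mean at most a constant $c_0$, depending only on $K$ and the automata. Each copy is active for expected time at most $c_0(1+\varepsilon_jT)$.

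Except at the start of the epoch, an overlap begins when one copy activates while the other is active. The expected number of overlaps is thus at most $1+2\varepsilon_jc_0(1+\varepsilon_jT)$. Each has conditional mean length at most $c_0$. Hence, from every initial state,
$$\tilde EU\le u:=c_1(1+\varepsilon_j^2T).$$

We now use Khas'minskii's moment argument. Write $U^n$ as $n!$ times an integral over ordered times, and apply the Markov property successively. This gives $\tilde EU^n\le n!\,u^n$. With $c_2=Kc_1$, (14) yields $E\rho^2\le(1-c_2d_j)^{-1}$ whenever $c_2d_j<1$.

By Jensen's inequality, the relative entropy of the epoch record is at most $\log E\rho^2$. It is therefore at most $2c_2d_j$ when $c_2d_j\le1/2$. In all cases it is at most $K^3|\mathcal T|2^j$, by (14) and $U\le T$.

*Step 3: the infinite record.* Fix $K$ with all rates in $[1/K,K]$, and fix $j_0$. For the analysis only, modify the attack as follows. At the first epoch $j$ for which some coordinate of $\eta^j$ leaves $[1/K,K]$, or for which
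$$c_2\sum_{i=j_0}^jd_i>1/2,$$
replace the estimates by $\theta$ permanently. The record is nominal from then on.

By convexity of relative entropy, conditioning on the full history gives an upper bound for the cost conditioned on the past record alone. The chain rule and Step 2 then bound the relative entropy of the modified record against $\nu_\theta$ by $K^3|\mathcal T|2^{j_0}+1$, uniformly in the horizon. The modified infinite record is therefore absolutely continuous with respect to $\nu_\theta$.

The two attacks agree until the replacement. So, for any $\nu_\theta$-null set $E$, the probability $\nu^A_\theta(E)$ is at most the probability that a replacement occurs. By (13) and Step 1, this tends to zero as first $j_0\to\infty$ and then $K\to\infty$. Hence $\nu^A_\theta(E)=0$. ∎

### Proof of Proposition 1

Formula (1) still holds, with $\mathcal F_t$ containing all true events, because the control decisions are determined by the record. Let $\theta'$ list the rates of the transitions out of nominal states. The frequency $\varphi$ depends only on $\theta'$, is positive, and satisfies $\varphi(\lambda\theta')=\lambda\varphi(\theta')$. Each ray meets a level set of $\varphi$ at most once, so every level set is Lebesgue null.

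Consider the event, in $\mathcal F_\infty$, that no nominal state is visited after the integer time $n$. On this event, the conditional law of $\theta'$ given $\mathcal F_t$ is the same product of gamma laws for all $t\ge n$. By martingale convergence, it is also the conditional law given $\mathcal F_\infty$, and it has a density.

The limiting frequency of deliveries, when it exists, is $\mathcal F_\infty$-measurable. On the event considered, it therefore equals $\varphi(\theta')$ with conditional probability zero. Taking the union over $n$ completes the proof. ∎
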